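\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hel}{d_H^2}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\Per}{Per}

\title{Two-sided error bounds and a feasibility certificate for
Schr\"odinger--F\"ollmer sampling of conditioned Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error of the Schr\"odinger--F\"ollmer sampler, with exact drift
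and $n$ equal steps, when the target is a standard Gaussian conditioned on an
arbitrary Borel set of positive measure. Three quantities agree up to universal
constants: the squared Hellinger error, the probability that the output misses
the set, and the Gaussian noise sensitivity of the set at scale $1/n$. The total
variation error agrees with them up to a logarithmic factor. Hence, in any
dimension and however rare the set, the sampler is accurate as soon as it rarely
violates the constraint. No sampler that ends with the same Gaussian increment
improves the Hellinger error by more than a constant factor. One auxiliary
variable extends the certificate to every target whose density ratio is bounded
by some $M$. For these targets we also determine the total variation error of
the mixture-regularized sampler, in Ces\`aro mean over the number of steps, up
to an additive $1/n$ and powers of $\log(enM)$.
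\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger--F\"ollmer sampler; Euler--Maruyama
scheme; hard constraints; Gaussian noise sensitivity; a posteriori error bound.

\medskip
\noindent\textbf{MSC 2020.} 65C05; 65C30; 60G15.

\section{Introduction and main results}\label{sec:intro}

The Schr\"odinger--F\"ollmer (SF) sampler discretizes a diffusion whose law at
time one is the target \cite{Follmer,Huang}. Other time horizons reduce to this
one by scaling. Write $\gamma_s=N(0,sI_d)$ and $\gamma=\gamma_1$, and let the
target be $\mu=\phi\gamma$ with a bounded Borel density ratio $\phi$. For
$Z\sim\gamma$ put
\[
h(t,x)=\E\bigl[\phi(x+\sqrt{1-t}\,Z)\bigr],\qquad b=\nabla\log h,
\qquad 0\le t<1 .
\]
The function $h$ is smooth and positive even where $\phi$ vanishes. With
$\Delta=1/n$, $t_i=i\Delta$ and independent $Z_i\sim\gamma$, the sampler is
\begin{equation}\label{eq:euler}
Y_{i+1}=Y_i+\Delta\,b(t_i,Y_i)+\sqrt\Delta\,Z_{i+1},\qquad Y_0=0 .
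\end{equation}
Unless stated otherwise, the drift is exact and the grid is uniform. We write
$\delta$ for the total variation distance,
$\Hel(\nu_1,\nu_2)=1-\int\sqrt{d\nu_1\,d\nu_2}$ for the squared Hellinger
distance, $\Phi$ for the standard normal distribution function, and
$\|\cdot\|_r$ for the norm of $L^r(\gamma)$. The letters $c,C$ denote positive
universal constants, and $\asymp$ means equality up to such constants.

Kaneko and Nakano \cite{KN} proved
$\delta(\Law(Y_n),\mu)\le\frac12(n^{-1}\int|\nabla\phi|^2/\phi\dd\gamma)^{1/2}$
for positive $\phi$; see \cite{CDG,Koike} for related Fisher information bounds.
Using the mixture regularization studied in \cite{EN}, they deduced rates for
densities vanishing to order $\beta>\frac12$ at a $C^2$ boundary. Their bound is
infinite for $\beta\le\frac12$ and for densities with jumps. They asked for
matching lower bounds and for a treatment of rougher densities and domains.

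Other upper bounds require a smooth positive ratio \cite{WZ}, or compare the
output with a noised target \cite{LY,JZL}. Wainwright \cite{Wainwright} gives
target-dependent upper bounds and certified schedules, and \cite{GTX} bounds the
error of learned guidance under hard constraints. The lower bounds we know of
concern particular targets \cite{JZL}, worst-case query complexity \cite{XP}, or
a single transition rather than the output law \cite{CCDR}.

We begin with the roughest boundary behavior. For a Borel set $A\subset\R^d$
with $\gamma(A)>0$, let $\mu_A=\gamma(\,\cdot\mid A)$. For $s\in(0,1]$, let
$\xi,\xi_s$ be jointly Gaussian, each with law $\gamma$, with cross-covariance
$(1-s)I_d$. The noise sensitivity of $A$ is
\[
N_s(A)=\Pr(\xi_s\notin A\mid\xi\in A).
\]
Our main result identifies the sampling error with this quantity.

\begin{theorem}[Two-sided estimate]\label{thm:main}
Let $d,n\ge1$, let $A\subset\R^d$ be a Borel set with $\gamma(A)>0$, and let
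$Y_n$ be given by \eqref{eq:euler} for $\phi=\one_A/\gamma(A)$. Put
$p=\Pr(Y_n\notin A)$ and $\Psi(x)=x\log^{3/2}(e+1/x)$, with $\Psi(0)=0$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item $c\,N_{1/n}(A)\le p\le2\,\Hel\bigl(\Law(Y_n),\mu_A\bigr)
\le22\,N_{1/n}(A)$.
\item $p\le\delta\bigl(\Law(Y_n),\mu_A\bigr)\le C\,\Psi(p)$.
\item For every $s\in(0,1]$ and every probability measure $\nu$ on $\R^d$,
\[
\Hel(\nu*\gamma_s,\mu_A)\ge c\,N_s(A).
\]
\end{enumerate}
\end{theorem}

The set may be disconnected or fractal, and its measure may be exponentially
small in $d$. The logarithmic factor in (ii) cannot be deleted
(Remark~\ref{rem:log}).

Parts (i) and (ii) say that \emph{feasibility certifies accuracy}. A sampler
could in principle stay inside $A$ while missing a component or giving it the
wrong weight. The scheme \eqref{eq:euler} cannot. If $K$ independent runs all
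land in $A$, then $p\le K^{-1}\log(1/\alpha)$ at confidence level $1-\alpha$,
and (ii) bounds the total variation error. This test uses only the outputs. It
needs neither $\gamma(A)$ nor reference samples, and $K$ does not depend on $d$.

Part (iii) applies to every sampler whose last operation adds independent
$\gamma_s$ noise, whatever its drift and its earlier steps. Taking $s=1/n$ shows
that, for each set $A$, the scheme \eqref{eq:euler} has the smallest Hellinger
error among such samplers, up to a universal factor.

The proof stops the F\"ollmer drift when the conditional probability of $A$
falls to $e^{-n(1-t)}$. Before that time we use the telescoping argument of
\cite{KN}. After it, a supermartingale for the Euler chain shows that the
constraint is violated with probability bounded below. Part (iii) comes from
applying the anti-concentration theorem of Eldan and Lee \cite{EL} at another
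stopping time.

Step counts now follow from Gaussian geometry. Let $n(A,\eta)$ be the least $n$
with $\Hel(\Law(Y_n),\mu_A)\le\eta$. Let $\Per(A)$ be the Gaussian perimeter,
which for a Lipschitz boundary is the integral of the Gaussian density over
$\partial A$.

\begin{corollary}\label{cor:steps}
There are universal $\eta_0,\alpha_0\in(0,\frac12]$ such that the following hold
for $0<\eta\le\eta_0$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item If $0<\gamma(A)\le\frac12$, then
\[
\frac c{\eta^2}\log\frac1{\gamma(A)}\le n(A,\eta)
\le\biggl\lceil\Bigl(\frac{11\Per(A)}{\eta\,\gamma(A)}\Bigr)^2\biggr\rceil .
\]
The two sides have the same order for half-spaces.
\item $\sup\{n(A,\eta):A\subset\R^d\text{ convex},\ \gamma(A)\ge\alpha_0\}
\asymp\sqrt d/\eta^2$.
\end{enumerate}
\end{corollary}

As in slice sampling \cite{Neal}, a target with a bounded ratio is a marginal of
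a conditioned Gaussian. The certificate therefore extends to all such targets,
including every posterior with prior $\gamma$ and a bounded likelihood. Put
$R_s(\phi)=\frac12\E|\phi(\xi)-\phi(\xi_s)|$. This is the stationary rejection
rate of the preconditioned Crank--Nicolson algorithm \cite{CRSW}.

\begin{corollary}\label{cor:lift}
Let $\phi\le M$ be a density ratio. Let $(\widetilde Y_n,\zeta_n)\in\R^d\times\R$
be the output of \eqref{eq:euler} in dimension $d+1$ for the set
$A=\{(x,z):\Phi(z)\le\phi(x)/M\}$, and let $p$ be the probability that it misses
$A$. Then
\[
\delta\bigl(\Law(\widetilde Y_n),\mu\bigr)\le C\,\Psi(p),\qquad
c\,R_{1/n}(\phi)\le p\le C\Bigl(R_{1/n}(\phi)+\sqrt{n^{-1}\log M}\Bigr).
\]
\end{corollary}

Our last result concerns the regularized sampler of \cite{EN,KN}. Let
$Y_n^\varepsilon$ be the output for
$\phi_\varepsilon=(1-\varepsilon)\phi+\varepsilon$, let
$U_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,Z)$, and set
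\[
e_n=\delta\bigl(\Law(Y_n^{1/n}),\mu\bigr),\qquad
\omega_n=\frac1n+\sup_{1-1/n\le\rho\le1}\|\phi-U_\rho\phi\|_1 .
\]

\begin{theorem}\label{thm:reg}
Let $\phi\le M$ be a density ratio, $n\ge1$ and $L=\log(enM)$. Then
\[
e_n\le CL^4\omega_n,\qquad
cL^{-4}\omega_n\le\frac1n\Bigl(1+\sum_{j=1}^ne_j\Bigr)\le CL^5\omega_n .
\]
In particular, for fixed $\phi$ and $0<\theta\le1$, one has
$e_n\le n^{-\theta+o(1)}$ if and only if $\omega_n\le n^{-\theta+o(1)}$.
\end{theorem}

The dimension enters only through $M$ and $\omega_n$. Gaussian fractional
smoothness plays a similar role for the mean-square error of discrete hedging
\cite{GT,GH}, which is a pathwise error rather than an error in law.

To compare with \cite{KN}, recall the inequalities of Pisier and Ledoux
\cite{Pisier,Ledoux}:
\begin{equation}\label{eq:ledoux}
R_s(\phi)\le\sqrt s\,\|\nabla\phi\|_1\quad(\phi\in W^{1,1}_{\mathrm{loc}}),
\qquad \gamma(A)N_s(A)\le\sqrt s\,\Per(A).
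\end{equation}
The boundary-vanishing ratios of \cite{KN} are bounded and belong to $W^{1,1}$
for every $\beta>0$. Since $\|\phi-U_{1-s}\phi\|_1\le2R_s(\phi)$,
Corollary~\ref{cor:lift} and Theorem~\ref{thm:reg} both bound the error by
$n^{-1/2}$ up to logarithms. This improves the exponent $\beta/(1+\beta)$
obtained there for $\frac12<\beta<1$, covers $\beta\le\frac12$, and uses the
boundary only through the integrability of $\nabla\phi$.

\section{Proof of the two-sided estimate}\label{sec:main}

Let $X$ be the coordinate process on $C([0,1],\R^d)$, let $\PP$ be the Wiener
measure, and let $(\F_t)$ be the usual filtration. Put $v_t=b(t,X_t)$,
$t_*=1-\Delta$, and $\tau(t)=t_i$ on $[t_i,t_{i+1})$. Following \cite{KN},
define
\begin{equation}\label{eq:Pn}
\frac{d\PP_n}{d\PP}=\exp\sum_{i=0}^{n-1}
\Bigl(v_{t_i}\cdot(X_{t_{i+1}}-X_{t_i})-\frac\Delta2|v_{t_i}|^2\Bigr).
\end{equation}
Successive conditioning shows that $\PP_n$ is a probability measure. Under it,
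$X$ is a Brownian motion with drift $v_{\tau(t)}$, so $X_1\sim\Law(Y_n)$. We
write $\E_n$ for its expectation.

If $F$ is a bounded density ratio and $u=\int zF(z)\dd\gamma(z)$, then the
relative entropy of $F\gamma$ with respect to $N(u,I_d)$ is
\begin{equation}\label{eq:mean}
\int F\log F\dd\gamma-\tfrac12|u|^2\ge0 .
\end{equation}
For $F(z)=\phi(x+\sqrt{1-t}\,z)/h(t,x)$ we have $u=\sqrt{1-t}\,b(t,x)$. Hence
\begin{equation}\label{eq:speed}
(1-t)|b(t,x)|^2\le2\log\bigl(\sup\phi/h(t,x)\bigr).
\end{equation}

In the rest of this section $\phi=\one_A/\gamma(A)$. We assume $\gamma(A)<1$,
since otherwise the theorem is trivial. Let $\PP^A=\PP(\,\cdot\mid X_1\in A)$,
with expectation $\E^A$, and put
\[
a(t,x)=\gamma(A)h(t,x),\qquad a_t=a(t,X_t)=\PP(X_1\in A\mid\F_t),
\qquad q=1-a_{t_*},\qquad N=N_\Delta(A).
\]
Then $0<a<1$, $N>0$ and $b=\nabla a/a$. Among sets $B$ of given Gaussian
measure, half-spaces maximize $|\int_Bz\dd\gamma|$. With
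$I=\Phi'\circ\Phi^{-1}$ this gives
\begin{equation}\label{eq:profile}
\sqrt{1-t}\,|\nabla a|\le I(a),\qquad I(1-y)=I(y)\le y\sqrt{2\log(1/y)},
\end{equation}
where the last inequality is \eqref{eq:mean} for a half-line.

\subsection{The stopped drift process}

On $[0,t_*]$ the density process of $\PP^A$ is $a_t/a_0>0$, and
$a_tv_t=\nabla a(t,X_t)$ is a bounded $\PP$-martingale. Thus $v$ is a
$\PP^A$-martingale on this interval, as is well known \cite{EL}, and
$W=X-\int_0^\cdot v_t\dd t$ is a $\PP^A$-Brownian motion. By It\^o's formula and
\eqref{eq:Pn}, for $t\le t_*$,
\begin{equation}\label{eq:ell}
\ell_t:=\log\frac{d\PP^A}{d\PP_n}\Big|_{\F_t}=m_t+\tfrac12\langle m\rangle_t,
\qquad m_t=\int_0^t(v_r-v_{\tau(r)})\cdot dW_r .
\end{equation}
With $\inf\emptyset=\infty$, define
\[
\sigma=\inf\{t\in[0,t_*]:a_t\le e^{-n(1-t)}\},\qquad
\Gamma=\{\sigma=\infty\},\qquad\vartheta=\sigma\wedge t_* .
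\]

\begin{lemma}\label{lem:stop}
We have $\E^Aq=N$ and $\PP^A(\Gamma^c)\le3N$. If $\gamma(A)>e^{-n}$, then
moreover:
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item $\Delta|v_t|^2\le2$ for $t\le\vartheta$;
\item $\E^Am_\vartheta=0$ and
$\E^Am_\vartheta^2=\E^A\langle m\rangle_\vartheta\le12N$;
\item $\E^A|m_\vartheta|+\sqrt\Delta\,\E^A|v_\vartheta|\le C\Psi(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On an extension of the Wiener space, let $X_1'=X_{t_*}+\sqrt\Delta\,Z$ with $Z$
independent of $X$. Then $(X_1,X_1')$ has the law of $(\xi,\xi_\Delta)$, so
\begin{equation}\label{eq:N}
\gamma(A)N=\PP(X_1\in A,\ X_1'\notin A)=\E[a_{t_*}(1-a_{t_*})].
\end{equation}
This gives $\E^Aq=N$. On $\Gamma^c$ and given $\F_\sigma$, the pair
$(X_1-X_\sigma,X_1'-X_\sigma)/\sqrt{1-\sigma}$ consists of standard Gaussian
vectors with correlation $\rho=1-\Delta/(1-\sigma)\in[0,1)$. By Nelson's
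hypercontractivity theorem \cite{Nelson}, both lie in a set $B$ with probability
$\|U_{\sqrt\rho}\one_B\|_2^2\le\gamma(B)^{2/(1+\rho)}$. Therefore
\[
\PP(X_1\in A,\ X_1'\in A\mid\F_\sigma)\le a_\sigma^{1+(1-\rho)/2}
\le e^{-1/2}a_\sigma\quad\text{on }\Gamma^c .
\]
Since $\E[a_\sigma\one_{\Gamma^c}]=\gamma(A)\PP^A(\Gamma^c)$, it follows from
\eqref{eq:N} that $N\ge(1-e^{-1/2})\PP^A(\Gamma^c)\ge\frac13\PP^A(\Gamma^c)$.

\textup{(a).} Now $\sigma>0$, so by continuity $a_t\ge e^{-n(1-t)}$ for
$t\le\vartheta$. Apply \eqref{eq:speed}.

\textup{(b).} On $\Gamma$ we have $a_{t_*}>1/e$. By (a) and \eqref{eq:profile},
\begin{equation}\label{eq:V}
\Delta|v_\vartheta|^2\le2\,\one_{\Gamma^c}+2e^2q^2\log(1/q)
\le2\,\one_{\Gamma^c}+2eq .
\end{equation}
Hence $\Delta\E^A|v_\vartheta|^2\le12N$. Let $\zeta\le\vartheta$ be a stopping
time. For $t\in[t_i,t_{i+1})$ we have
$\one_{\{t<\zeta\}}|v_t-v_{t_i}|\le|v_{t\wedge\zeta}-v_{t_i\wedge\zeta}|$. The
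bounded martingale $v_{\cdot\wedge\zeta}$ has orthogonal increments, so
\begin{equation}\label{eq:telescope}
\E^Am_\zeta^2=\E^A\langle m\rangle_\zeta
\le\Delta\sum_{i=0}^{n-2}\E^A|v_{t_{i+1}\wedge\zeta}-v_{t_i\wedge\zeta}|^2
=\Delta\,\E^A|v_\zeta-v_0|^2\le\Delta\,\E^A|v_\zeta|^2 .
\end{equation}
Take $\zeta=\vartheta$. The mean of $m_\vartheta$ is zero because its integrand
is bounded.

\textup{(c).} Let $\lambda=\log(e+1/N)$ and $r=1+1/\lambda$, whose conjugate
exponent is $\lambda+1$. Since $q^{2/(\lambda+1)}\log(1/q)\le\lambda+1$, the
first bound in \eqref{eq:V} gives
$\sqrt\Delta|v_\vartheta|\le\sqrt2\,\one_{\Gamma^c}+C\sqrt\lambda\,q^{1/r}$. The
$L^r(\PP^A)$ norm of the right side is at most
$C\sqrt\lambda\,N^{1/r}$, and $N^{1/r}\le eN$. Doob's inequality yields
\[
\sqrt\Delta\,\E^A\sup_{t\le\vartheta}|v_t|
\le C(\lambda+1)\sqrt\lambda\,N\le C\Psi(N).
\]
By \eqref{eq:telescope}, $\E^Am_\zeta^2\le\E^AK_\zeta$ for every stopping time
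$\zeta\le\vartheta$, where $K_t=\Delta\sup_{u\le t}|v_u-v_0|^2$ is continuous,
increasing and zero at $0$. Under this domination, Lenglart's inequality
\cite[Proposition IV.4.7]{RY} gives $\E^A|m_\vartheta|\le3\,\E^AK_\vartheta^{1/2}$,
which is at most $C\Psi(N)$.
\end{proof}

\subsection{A supermartingale for the Euler chain}

We now show that the Euler chain does not reliably recover after time $\sigma$,
and that its last step removes only a fixed fraction of the remaining risk.

\begin{lemma}\label{lem:violate}
\textup{(a)} $\E_n[q\mid\F_\sigma]\ge1-e^{-1/8}$ on $\Gamma^c$.
\quad\textup{(b)} $\PP_n(X_1\notin A\mid\F_{t_*})\ge cq$.
\end{lemma}

\begin{proof}
\textup{(a).} Let $0<\theta<1$, $u\in\R^d$, $r\ge0$ and $t+r<1$. A change of
measure and H\"older's inequality give
\begin{equation}\label{eq:harnack}
\begin{aligned}
\E\,a(t+r,x+ru+\sqrt r\,Z)^\theta
&=\E\bigl[a(t+r,x+\sqrt r\,Z)^\theta e^{\sqrt r\,u\cdot Z-r|u|^2/2}\bigr]\\
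&\le a(t,x)^\theta\exp\frac{\theta r|u|^2}{2(1-\theta)} .
\end{aligned}
\end{equation}
This is Wang's Harnack inequality \cite{Wang} for the heat semigroup. Put
$\theta_k=1/(8k-4)$ for $k\ge1$. For $k\ge2$, apply \eqref{eq:harnack} with
$t=1-k\Delta$, $r=\Delta$, $u=b(t,x)$ and $\theta=\theta_{k-1}$. By
\eqref{eq:speed}, $\Delta|u|^2\le(2/k)\log(1/a(t,x))$. The right side of
\eqref{eq:harnack} is thus at most $a(t,x)$ raised to the power
\[
\frac1{8k-12}-\frac1{8k^2-13k}\ \ge\ \frac1{8k-12}-\frac1{8k^2-16k+6}
=\theta_k .
\]
Since $a\le1$, the sequence $(a_{t_i}^{\theta_{n-i}})_{0\le i\le n-1}$ is a
$\PP_n$-supermartingale.

On $\Gamma^c$, let $t_j$ be the first grid point with $t_j\ge\sigma$, and put
$k=n-j\ge1$ and $r=t_j-\sigma\in[0,\Delta)$. Then $a_\sigma\le e^{-k-nr}$. If
$r>0$, then $\sigma>0$, and the frozen drift $u=v_{t_{j-1}}$ satisfies
$|u|^2\le2n$ by Lemma~\ref{lem:stop}(a). Use the strong Markov property of the
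driving Brownian motion, \eqref{eq:harnack} and $\theta_k\le\frac14$. Whether or
not $r=0$, we obtain
\[
\E_n[a_{t_j}^{\theta_k}\mid\F_\sigma]
\le\exp\bigl(-\theta_k(k+nr-\tfrac43nr)\bigr)
\le\exp\bigl(-\theta_k(k-\tfrac13)\bigr)\le e^{-1/8}.
\]
As $a_{t_*}\le a_{t_*}^{\theta_1}$, optional stopping gives
$\E_n[a_{t_*}\mid\F_\sigma]\le e^{-1/8}$ on $\Gamma^c$.

\textup{(b).} Write $a_{t_*}=\Phi(y)$, so that $q=\Phi(-y)$. By
\eqref{eq:profile}, $\sqrt\Delta|v_{t_*}|\le\Phi'(y)/\Phi(y)$. By the
Neyman--Pearson lemma, a set of $\gamma$-measure $\Phi(y)$ has
$N(u,I_d)$-measure at most $\Phi(y+|u|)$. Hence
\[
\frac{\PP_n(X_1\notin A\mid\F_{t_*})}q
\ge\frac{\Phi\bigl(-y-\Phi'(y)/\Phi(y)\bigr)}{\Phi(-y)} .
\]
The right side is positive and continuous in $y$. By the asymptotics of Mills'
ratio, it tends to $\frac12$ as $y\to-\infty$ and to $1$ as $y\to+\infty$. Its
infimum is therefore positive.
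\end{proof}

\subsection{Approximation of a small set}

Eldan and Lee \cite[Theorem 1.2]{EL} proved the following statement. There is a
universal function $\psi$, with $\psi(r)\to0$ as $r\to\infty$, such that
\begin{equation}\label{eq:EL}
\gamma\bigl(g>r\|g\|_1\bigr)\le\psi(r)/r,\qquad r\ge e^3,
\end{equation}
in every dimension, whenever $g>0$ is integrable and $\log g(z)+|z|^2/2$ is
convex. Lehec \cite{Lehec} obtained the optimal order $\psi(r)=C/\sqrt{\log r}$.

\begin{lemma}\label{lem:small}
There is a universal $\kappa\in(0,1)$ with the following property. If $g>0$,
$\log g(z)+|z|^2/2$ is convex, and $0<\gamma(B)\le\kappa$, then
$\|\sqrt g-\one_B\|_2^2\ge\gamma(B)/8$.
\end{lemma}

\begin{proof}
Put $\alpha=\gamma(B)$ and suppose that the inequality fails. Then
$\|g\|_1\le4\alpha$ by the triangle inequality. Also
$\gamma(B\cap\{g\le\frac14\})\le\alpha/2$, so $\gamma(g>\frac14)\ge\alpha/2$. On
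the other hand, \eqref{eq:EL} with $r=1/(16\alpha)$ gives
$\gamma(g>\frac14)\le16\alpha\,\psi(1/(16\alpha))$. This is less than $\alpha/2$
if $\kappa$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Step 1. We prove that
\begin{equation}\label{eq:path}
\Hel(\PP^A,\PP_n)\le11N,\qquad\delta(\PP^A,\PP_n)\le C\Psi(N).
\end{equation}
If $\gamma(A)\le e^{-n}$, then $\sigma=0$, so $N\ge\frac13$ by
Lemma~\ref{lem:stop} and both bounds are trivial. Otherwise let
$\ell=\log(d\PP^A/d\PP_n)$. On $\Gamma\cap\{X_1\in A\}$, by \eqref{eq:Pn} and
\eqref{eq:ell},
\[
\ell=m_\vartheta+\tfrac12\langle m\rangle_\vartheta+\ell',\qquad
\ell'=\log\frac1{a_{t_*}}-v_{t_*}\cdot(X_1-X_{t_*})+\frac\Delta2|v_{t_*}|^2 .
\]
On $\Gamma$ we have $\log(1/a_{t_*})\le q/a_{t_*}\le eq$. Since
$\E^A[X_1-X_{t_*}\mid\F_{t_*}]=\Delta v_{t_*}$, it follows that
$\E^A[\one_\Gamma\ell']\le eN$. By Lemma~\ref{lem:stop} and Cauchy--Schwarz,
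$\E^A[\one_\Gamma m_\vartheta]=-\E^A[\one_{\Gamma^c}m_\vartheta]\le6N$. Hence
\[
\Hel(\PP^A,\PP_n)=\E^A[1-e^{-\ell/2}]
\le\PP^A(\Gamma^c)+\tfrac12\E^A[\one_\Gamma\ell]
\le3N+\tfrac12(6+6+e)N\le11N .
\]
Similarly,
$\delta(\PP^A,\PP_n)=\E^A(1-e^{-\ell})_+\le\PP^A(\Gamma^c)+\E^A[\one_\Gamma|\ell|]$.
On $\Gamma$,
\[
\E^A\bigl[|v_{t_*}\cdot(X_1-X_{t_*})|\bigm|\F_{t_*}\bigr]
\le\sqrt\Delta\,|v_{t_*}|/a_{t_*}\le e\sqrt\Delta\,|v_\vartheta| .
\]
So Lemma~\ref{lem:stop}(b), (c) and \eqref{eq:V} give the second bound in
\eqref{eq:path}.

Step 2. We prove that $p\ge cN$. The variable
$\Theta=\one_{\Gamma^c}+q\one_\Gamma$ is $\F_\vartheta$-measurable and satisfies
$q\le\Theta\le1$. By Lemma~\ref{lem:violate},
\[
p\ge c\,\E_nq\ge c\,(1-e^{-1/8})\,\E_n\Theta .
\]
If $\gamma(A)\le e^{-n}$, then $\Theta=1$ and we are done. Otherwise put
$w=\E^A\Theta\ge N$. By \eqref{eq:ell} and Lemma~\ref{lem:stop}(b),
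\[
\E^A[\Theta\ell_\vartheta]\le\sqrt{12Nw}+6N\le10w .
\]
Jensen's inequality for the probability measure $w^{-1}\Theta\,\PP^A$ now gives
\[
\E_n\Theta=\E^A[\Theta e^{-\ell_\vartheta}]
\ge w\exp\bigl(-w^{-1}\E^A[\Theta\ell_\vartheta]\bigr)\ge e^{-10}N .
\]

Step 3. Neither distance in \eqref{eq:path} increases when we pass to the laws
of $X_1$. Since $\mu_A(A^c)=0$, we also have $p\le2\Hel(\Law(Y_n),\mu_A)$ and
$p\le\delta(\Law(Y_n),\mu_A)$. Together with Step 2 this proves (i). It also
proves (ii), because $\Psi$ is increasing and $\Psi(Kx)\le K\Psi(x)$ for
$K\ge1$.

Step 4. To prove (iii), write $\nu*\gamma_s=G\gamma$. The function
\[
G(y)=s^{-d/2}e^{|y|^2/2}\int e^{-|y-x|^2/(2s)}\nu(dx)
\]
is positive, and $\log G(y)+|y|^2/(2s)$ is convex. Put $g=\gamma(A)G$ and
$D=(\sqrt g-\one_A)^2(X_1)$, so that $\E D=2\gamma(A)\Hel(\nu*\gamma_s,\mu_A)$.
Let
\[
\zeta=1\wedge\inf\{t\in[1-s,1):a_t\le\kappa\}.
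\]
On $\{\zeta<1\}$ we have $1-\zeta\le s$. Hence Lemma~\ref{lem:small} applies to
the function $z\mapsto g(X_\zeta+\sqrt{1-\zeta}\,z)$ and to the set
$\{z:X_\zeta+\sqrt{1-\zeta}\,z\in A\}$, whose measure is $a_\zeta\le\kappa$. By
the strong Markov property, $\E D\ge\frac18\E[a_\zeta\one_{\{\zeta<1\}}]$.

If $a_{1-s}\le\kappa$, then $\zeta=1-s$. If $a_{1-s}>\kappa$, then
$a_\zeta=\kappa$ on $\{\zeta<1\}$. This event contains $\{X_1\notin A\}$ up to a
null set, because $a_t\to\one_A(X_1)$ a.s.\ as $t\uparrow1$. In both cases
\[
\E[a_\zeta\one_{\{\zeta<1\}}\mid\F_{1-s}]\ge\kappa\,a_{1-s}(1-a_{1-s}).
\]
Identity \eqref{eq:N} holds with $s$ in place of $\Delta$. Therefore
$\Hel(\nu*\gamma_s,\mu_A)\ge\kappa N_s(A)/16$.
\end{proof}

\begin{remark}\label{rem:log}
The ratio $\delta(\Law(Y_n),\mu_A)/p$ is not universally bounded. Take $n=2$ and
$A=\{|x|>r\}$, put $\theta=\gamma(A^c)$, and let $g_s$ be the Lebesgue density
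of $\gamma_s$. By symmetry $b(0,0)=0$. As $r\downarrow0$ with $d$ fixed,
$\theta^{-1}b(\frac12,\cdot)\to-\nabla g_{1/2}/g_1(0)$ uniformly. Since
$g_{1/2}^2=g_1(0)g_{1/4}$, the density of $Y_2$ is
\[
\int g_{1/2}(x)\,g_{1/2}\bigl(y-x-\tfrac12b(\tfrac12,x)\bigr)\dd x
=g_1(y)+\frac\theta4\operatorname{div}\nabla g_{3/4}(y)+o(\theta)
\quad\text{in }L^1(dy).
\]
Here $\int|\operatorname{div}\nabla g_{3/4}|=\frac43\E\bigl||Z|^2-d\bigr|\ge c\sqrt d$,
and $\delta(\gamma,\mu_A)=\theta$. So the error is at least
$(c\sqrt d-1-o(1))\theta$, whereas $p\le22N\le22\theta/(1-\theta)$.
\end{remark}

\section{Step counts and lifting}\label{sec:cor}

\begin{proof}[Proof of Corollary~{\rm\ref{cor:steps}}]
(i) The upper bound follows from Theorem~\ref{thm:main}(i) and
\eqref{eq:ledoux}, and it holds for any value of $\gamma(A)>0$. By Borell's
theorem \cite{Borell}, half-spaces minimize $N_s$ among sets of given measure.
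It thus suffices to bound $N_s$ below for $[u,\infty)\subset\R$, where
$\Phi(-u)=\gamma(A)$ and $u\ge0$. Given $\xi\ge u$, the event $\xi\le u+\sqrt s$
has probability at least $c\min\{1,(1+u)\sqrt s\}$. On this event, $\xi_s<u$
with conditional probability at least $\Phi(-1)$. Since
$(1+u)^2\asymp\log(1/\gamma(A))$,
\[
N_s(A)\ge c\min\bigl\{1,\sqrt{s\log(1/\gamma(A))}\bigr\}.
\]
Theorem~\ref{thm:main}(i) now gives the lower bound if $\eta_0$ is small. For a
half-space, $\Per(A)/\gamma(A)=\Phi'(u)/\Phi(-u)\asymp1+u$.

(ii) Convex sets satisfy $\Per(A)\le4d^{1/4}$ \cite{Ball}, which gives the upper
bound. For bounded $d$, the lower bound follows from (i). For large $d$ we use a
version of Nazarov's random polytope \cite{Nazarov}. Put $u=d^{1/4}$ and
$k=\lfloor1/\Phi(-u)\rfloor$, and let
$A=\{x:Z_j\cdot x\le u\sqrt d\text{ for }1\le j\le k\}$. Let $s_0=K/u^2$, with a
constant $K$ chosen below.

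Call a pair $(x,x')$ good if both norms are within $4$ of $\sqrt d$ and the
cosine of their angle is at most $1-s_0/2$. For $(\xi,\xi_{s_0})$, each norm
condition fails with probability at most $\frac18$. The squared sine of the
angle, divided by $s_0(2-s_0)$, tends to $1$ in probability as $d\to\infty$. So
this pair is good with probability at least $\frac12$ for large $d$.

Fix a good pair. Put $V=Z_1\cdot x/|x|$ and $y=u\sqrt d/|x|$, and define $V',y'$
from $x'$ in the same way. Both $y$ and $y'$ are within $C/u$ of $u$, with $C$
independent of $K$. Hence the events $\{V>y\}$, $\{V'>y'\}$ and
$\{y'<V'\le y'+1/u\}$ have probabilities of order $1/k$. On the last event,
\[
\E[V\mid V']\le\Bigl(1-\frac K{2u^2}\Bigr)\Bigl(u+\frac{C+1}u\Bigr)\le y
\]
if $K=4C+2$. Thus $\pi_1=\Pr(V>y)$ and $\pi_2=\Pr(V\le y,\ V'>y')$ both have
order $1/k$, and
\[
\Pr(x\in A,\ x'\notin A)=(1-\pi_1)^k-(1-\pi_1-\pi_2)^k\ge c .
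\]
By Fubini's theorem, some realization of $A$ has $\gamma(A)N_{s_0}(A)\ge c$. In
particular $\gamma(A)\ge\alpha_0$ for a suitable $\alpha_0$.

The Hermite expansion shows that $N_s(A)$ increases with $s$. A union bound along
the path $\xi\cos t+Z\sin t$ gives
$N_{1-\cos t}(A)\le jN_{1-\cos(t/j)}(A)$ for integers $j\ge1$, as in \cite{KO}.
These two facts imply $N_s(A)\ge c\min\{1,\sqrt{s/s_0}\}$, and
Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~{\rm\ref{cor:lift}}]
The set $A$ has Gaussian measure $1/M$, and the first marginal of $\mu_A$ is
$\mu$. The first assertion follows from Theorem~\ref{thm:main}(ii). By
Theorem~\ref{thm:main}(i), it remains to show that
\[
R_s(\phi)\le N_s(A)\le R_s(\phi)+\sqrt{2s\log M}.
\]
Let $(z,z_s)$ be the last coordinates of the correlated pair in $\R^{d+1}$.
Given $(\xi,\xi_s)$, the event $E=\{(\xi,z)\in A,\ (\xi_s,z_s)\notin A\}$ has
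probability at least $(\phi(\xi)-\phi(\xi_s))_+/M$. This gives the lower bound.

The event $E$ is contained in the union of
$\{(\xi,z_s)\in A,\ (\xi_s,z_s)\notin A\}$ and
$\{(\xi,z)\in A,\ (\xi,z_s)\notin A\}$. The first has probability
$R_s(\phi)/M$. Apply \eqref{eq:ledoux} to the half-line sections of $A$, and
then \eqref{eq:profile}. The second event has probability at most
\[
\sqrt s\,\E\,I\bigl(\phi(\xi)/M\bigr)
\le\frac{\sqrt{2s}}M\int\sqrt{\log(M/\phi)}\dd\mu\le\frac{\sqrt{2s\log M}}M .
\]
The last step uses Jensen's inequality and $\int\log\phi\dd\mu\ge0$.
\end{proof}

\section{Bounds for the mixture regularization}\label{sec:reg}

Write $P_sg(x)=\E g(x+\sqrt s\,Z)$ and $Q_r=U_{e^{-r}}$. Matrices carry the
Hilbert--Schmidt norm $|\cdot|$, and a colon denotes their inner product.

\subsection{Two smoothing lemmas}

\begin{lemma}\label{lem:deriv}
Let $|g|\le K$, $0<\eta\le K$ and $\lambda=2+\log(K/\eta)$. Then
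\[
s^{j/2}|\nabla^jP_sg|\le C\lambda^{j/2}(P_s|g|+\eta),\qquad s>0,\ j=1,2 .
\]
\end{lemma}

\begin{proof}
Pairing $s^{j/2}\nabla^jP_sg(x)$ with a unit vector or matrix gives
$\E[g(x+\sqrt s\,Z)\chi(Z)]$, where $\chi$ is a polynomial of degree at most $j$
with $\|\chi\|_2\le\sqrt2$. By hypercontractivity,
$\|\chi\|_\lambda\le\sqrt2\,\lambda^{j/2}$. The norm of $g(x+\sqrt s\,\cdot)$
for the conjugate exponent is at most
\[
K^{1/\lambda}(P_s|g|)^{1-1/\lambda}
\le e\,\eta^{1/\lambda}(P_s|g|)^{1-1/\lambda}\le e\,(P_s|g|+\eta).
\]
Now apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:bernstein}
If $u=Q_rw$ with $r>0$ and $\|w\|_2\le B$, then for all $r'\ge0$ and all
integers $k\ge1$,
\[
\|u-Q_{r'}u\|_1\le4k^2\,\frac{r'}r\,\bigl(\|u\|_1+2^{-k}B\bigr).
\]
\end{lemma}

\begin{proof}
For $|\chi|\le1$, put $F(z)=\int\chi\,Q_{r+z}w\dd\gamma$. By the Hermite
expansion, $F$ is holomorphic and bounded by $B$ on $\{|z|<r\}$. Its Taylor
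polynomial of degree $k$ is therefore within $2^{-k}B$ of $F$ on $[0,r/2]$,
where $|F|\le\|u\|_1$. Markov's inequality for derivatives of polynomials gives
$|F'(0)|\le4k^2r^{-1}(\|u\|_1+2^{-k}B)$. This bounds $\|\mathcal Au\|_1$, where
$\mathcal A$ is the generator of $Q$. Finally,
$Q_{r'}u-u=\int_0^{r'}Q_t\mathcal Au\dd t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. In Steps 1--3, put $f=\phi_{1/n}$ and
$\omega=\omega_n\ge1/n$, and let $h,b,v,\PP_n$ refer to $f$. Then
$1/n\le f\le M$, and $\|f-U_\rho f\|_1\le\omega$ for $\rho\ge1-\Delta$. A
subscript $t$ means evaluation at $(t,X_t)$, and $H=\nabla^2\log h$.

Step 1. We bound the derivatives of $h$. Write $f=S+R$ with
$S=n\int_\Delta^{2\Delta}Q_rf\dd r$. Then $|R|\le M$ and $\|R\|_1\le2\omega$.
The function $u=n(f-Q_\Delta f)$ satisfies $|u|\le nM$, $\|u\|_1\le n\omega$ and
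$\nabla^2S=\int_\Delta^\infty\nabla^2Q_ru\dd r$. Since
$Q_ru(x)=P_{1-e^{-2r}}u(e^{-r}x)$, Lemma~\ref{lem:deriv} with $\eta=1$ gives
\begin{equation}\label{eq:S}
\|\nabla^2S\|_1\le CL(n\omega+1)\int_\Delta^\infty\frac{dr}{e^{2r}-1}
\le CL^2n\omega .
\end{equation}
The same lemma for $R$, with $\eta=1/n$, then gives
$\E|\nabla^2h_{t_*}|\le CL^2n\omega$.

Next, $\E[h_{t_*}\mid X_1]=U_{1-\Delta}f(X_1)$, and $x\log x$ is convex and
$L$-Lipschitz on $[1/n,M]$. Hence
\begin{equation}\label{eq:D}
D:=\E[f(X_1)\log f(X_1)]-\E[h_{t_*}\log h_{t_*}]
\le L\|f-U_{1-\Delta}f\|_1\le L\omega .
\end{equation}
By \eqref{eq:mean}, $\E[h_{t_*}|v_{t_*}|^2]\le2nD$. Both $|\nabla^2h_t|$ and
$h_t|v_t|^2=|\nabla h_t|^2/h_t$ are convex functions of $\PP$-martingales, so
their means increase with $t$. As $hH=\nabla^2h-h\,b\otimes b$, we conclude that
\begin{equation}\label{eq:H}
\E[h_t|H_t|]\le CL^2n\omega,\qquad t\le t_* .
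\end{equation}

Step 2. We express the error as a quadrature error. Fix a Borel set $B$, and put
$g=f\one_B$ and $k(t,\cdot)=P_{1-t}g$. With $h_1=f(X_1)$, let
\[
\ell^{(i)}=\log\frac{h_{t_{i+1}}}{h_{t_i}}
-v_{t_i}\cdot(X_{t_{i+1}}-X_{t_i})+\frac\Delta2|v_{t_i}|^2 .
\]
As in \cite{LY}, a one-sided comparison suffices for total variation. By
\eqref{eq:Pn},
\begin{equation}\label{eq:onesided}
\int_Bf\dd\gamma-\PP_n(X_1\in B)
=\E\bigl[g(X_1)\bigl(1-e^{-\sum_i\ell^{(i)}}\bigr)\bigr]
\le\sum_{i=0}^{n-1}\E[g(X_1)\ell^{(i)}].
\end{equation}
On $[0,t_*]$ all derivatives of $k$ and $\log h$ are bounded, and
\[
d\log h_t=v_t\cdot dX_t-\tfrac12|v_t|^2dt,\quad dv_t=H_t(dX_t-v_t\,dt),\quad
dk_t=\nabla k_t\cdot dX_t,\quad d\nabla k_t=\nabla^2k_t\,dX_t .
\]
Put $J(t)=\E[\nabla k_t\cdot v_t-\frac12k_t|v_t|^2]$. By It\^o's formula,
$\E[g(X_1)\ell^{(i)}]=\int_{t_i}^{t_{i+1}}(J(t)-J(t_i))\dd t$ for $i\le n-2$, and
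\[
J'(t)=\E\bigl[H_t:\bigl(\nabla^2k_t-2\nabla k_t\otimes v_t
+k_tv_t\otimes v_t-\tfrac12k_tH_t\bigr)\bigr].
\]
Apply Lemma~\ref{lem:deriv} to $g$ and $f$ with $\eta=1/n$, and note that
$k\le h$ and $1/n\le h$. The matrix in parentheses then has norm at most
$CLh_t/(1-t)$. By \eqref{eq:H},
\[
\sum_{i=0}^{n-2}\E[g(X_1)\ell^{(i)}]\le\Delta\int_0^{t_*}|J'(t)|\dd t
\le CL^3\omega\log n\le CL^4\omega .
\]

Step 3. We bound the last term of \eqref{eq:onesided}. Given $\F_{t_*}$, put
$F(z)=f(X_{t_*}+\sqrt\Delta\,z)/h_{t_*}$, $y=\sqrt\Delta\,v_{t_*}$ and
$F_0(z)=e^{y\cdot z-|y|^2/2}$. We have $\|F_0-1-y\cdot z\|_1\le3|y|^2$; use the
$L^2$ norm if $|y|\le1$ and the triangle inequality otherwise. Also
$F\log_+(F_0/F)\le|F-F_0|$. With \eqref{eq:mean} these give
\[
\int F\log_+\frac F{F_0}\dd\gamma\le\int F\log F\dd\gamma+\|F-F_0\|_1
\le7\int F\log F\dd\gamma+\|F-1-y\cdot z\|_1 .
\]
Multiply by $h_{t_*}$ and take expectations. Since $0\le g\le f$, we obtain
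$\E[g(X_1)\ell^{(n-1)}]\le7D+\Lambda(S)+\Lambda(R)$, where
\[
\Lambda(w)=\E\bigl|w(X_1)-P_\Delta w(X_{t_*})
-\nabla P_\Delta w(X_{t_*})\cdot(X_1-X_{t_*})\bigr| .
\]
Lemma~\ref{lem:deriv} gives $\Lambda(R)\le C\sqrt L\,\omega$. Pisier's
inequality \cite{Pisier} gives
$\|V-\int V\dd\gamma\|_1\le\frac\pi2\|\nabla V\|_1$ for smooth maps $V$ between
Euclidean spaces. Apply it conditionally, first to $S$ minus its linear part and
then to $\nabla S$. This yields
$\Lambda(S)\le C\Delta\|\nabla^2S\|_1\le CL^2\omega$ by \eqref{eq:S}. Now use
\eqref{eq:D}, take the supremum over $B$ in \eqref{eq:onesided}, and add
$\delta(f\gamma,\mu)\le1/n$. We obtain $e_n\le CL^4\omega_n$.

For $2\le j\le n$, every $\rho\in[1-1/j,1]$ is the $\lceil2n/j\rceil$-th power
of a number in $[1-1/n,1]$. Hence $\omega_j\le3(n/j)\omega_n$. Summing the bounds
for $e_j$ gives the upper bound on the Ces\`aro mean.

Step 4. For $j\le n$, let $G_j$ be the density ratio of $Y_j^{1/j}$; in
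particular $G_1=1$. We claim that for every $0<r\le1/(4j)$,
\begin{equation}\label{eq:smooth}
G_j=Q_rw\quad\text{for some $w$ with }\|w\|_2\le e^{3L^2}.
\end{equation}
Put $t'=1-1/(2j)$. The output has the law of $Y'+\sqrt{1-t'}\,Z$ with $Z$
independent of $Y'$. Here $Y'$ is the value at time $t'$ of the interpolated
$j$-step scheme, with its drift doubled on $[1-1/j,t']$. By \eqref{eq:speed},
$|b(t,x)|^2\le2L/(1-t)$ for the ratio $\phi_{1/j}$. So the integral of the
squared drift is at most $2L\log j+4L\le6L^2$ on every path, and the Girsanov
density has second moment at most $e^{6L^2}$. By Jensen's inequality, the density
ratio $w'$ of $Y'/\sqrt{t'}$ satisfies $\|w'\|_2\le e^{3L^2}$. Since
$G_j=U_{\sqrt{t'}}w'$ and $\sqrt{t'}\le e^{-1/(4j)}$, the claim follows.

Step 5. We finish with Bernstein's classical dyadic argument. Let
$2^K\le n<2^{K+1}$. For $1\le i\le K$, let $j_i$ minimize $e_j$ over
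$2^{i-1}\le j<2^i$. By \eqref{eq:smooth}, Lemma~\ref{lem:bernstein} applies to
$G_{j_i}-G_{j_{i-1}}$ with $r=2^{-i-2}$ and $B=2e^{3L^2}$. Choose its integer
parameter of order $L^2$, so that the term containing $B$ is at most $1/n$. For
$r'\le2/n$, telescoping from $G_{j_1}=1$ gives
\[
\|\phi-Q_{r'}\phi\|_1\le4e_{j_K}
+\frac{CL^4}n\sum_{i=2}^K2^i\Bigl(e_{j_i}+e_{j_{i-1}}+\frac1n\Bigr)
\le\frac{CL^4}n\Bigl(1+\sum_{j=1}^ne_j\Bigr).
\]
Here we used that $2^{i-1}e_{j_i}$ is at most the sum of $e_j$ over the $i$-th
block. Since $1-1/n\ge e^{-2/n}$, this is the required bound on $\omega_n$.
\end{proof}

\section{Concluding remarks and future directions}\label{sec:remarks}

The certificate tolerates drift errors that are small along the sampler's own
paths. Let $\widehat Y$ solve \eqref{eq:euler} with a drift $\widehat b$, and put
$\epsilon^2=\Delta\sum_i\E|(\widehat b-b)(t_i,\widehat Y_i)|^2$. The chain rule
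for relative entropy gives $2\Hel(\Law(\widehat Y_n),\Law(Y_n))\le\epsilon^2/2$.
Theorem~\ref{thm:main}(i) and the triangle inequality then give
\[
\Hel\bigl(\Law(\widehat Y_n),\mu_A\bigr)
\le C\bigl(\Pr(\widehat Y_n\notin A)+\epsilon^2\bigr).
\]
We have not addressed the cost of computing the drift. The constant in the
certificate is large, and it would have to be reduced for numerical use.

The certificate is proved only for the uniform grid, whereas
Theorem~\ref{thm:main}(iii) constrains the last step of any grid. It would be
useful to find an observable quantity that controls the error on graded grids,
and to treat constraints on non-Gaussian priors.

Two questions of sharpness remain. We do not know the best power of the logarithm
in Theorem~\ref{thm:main}(ii). We also do not know whether the lower bound in
Theorem~\ref{thm:reg} holds for $e_n+1/n$ at each $n$, without averaging.

\begin{thebibliography}{99}
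\small
\bibitem{Ball} K.~Ball, The reverse isoperimetric problem for Gaussian measure,
\emph{Discrete Comput. Geom.} 10 (1993).
\bibitem{Borell} C.~Borell, Geometric bounds on the Ornstein--Uhlenbeck velocity
process, \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin, High-accuracy
sampling for diffusion models and log-concave distributions, arXiv:2602.01338.
\bibitem{CDG} G.~Conforti, A.~Durmus and M.~Gentiloni Silveri, KL convergence
guarantees for score diffusion models under minimal data assumptions,
\emph{SIAM J. Math. Data Sci.} 7 (2025).
\bibitem{CRSW} S.~Cotter, G.~Roberts, A.~Stuart and D.~White, MCMC methods for
functions: modifying old algorithms to make them faster, \emph{Statist. Sci.} 28
(2013).
\bibitem{EL} R.~Eldan and J.~R.~Lee, Regularization under diffusion and
anti-concentration of the information content, \emph{Duke Math. J.} 167 (2018);
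arXiv:1410.3887.
\bibitem{EN} K.~Endo and Y.~Nakano, Weak approximation of
Schr\"odinger--F\"ollmer diffusion, arXiv:2403.03446.
\bibitem{Follmer} H.~F\"ollmer, Time reversal on Wiener space, Lecture Notes in
Math. 1158, Springer, 1986.
\bibitem{GH} S.~Geiss and M.~Hujo, Interpolation and approximation in
$L_2(\gamma)$, \emph{J. Approx. Theory} 144 (2007).
\bibitem{GT} E.~Gobet and E.~Temam, Discrete time hedging errors for options
with irregular payoffs, \emph{Finance Stoch.} 5 (2001).
\bibitem{GTX} Z.~Guo, W.~Tang and R.~Xu, Conditional diffusion guidance under
hard constraint: a stochastic analysis approach, arXiv:2602.05533.
\bibitem{Huang} J.~Huang, Y.~Jiao, L.~Kang, X.~Liao, J.~Liu and Y.~Liu,
Schr\"odinger--F\"ollmer sampler: sampling without ergodicity, arXiv:2106.10880.
\bibitem{JZL} Y.~Jiao, Y.~Zhou and G.~Li, Optimal convergence analysis of DDPM
for general distributions, arXiv:2510.27562.
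\bibitem{KN} T.~Kaneko and Y.~Nakano, Total variation bounds for
Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities,
arXiv:2611.02542.
\bibitem{KO} G.~Kindler and R.~O'Donnell, Gaussian noise sensitivity and Fourier
tails, \emph{Proc. IEEE Conference on Computational Complexity}, 2012.
\bibitem{Koike} Y.~Koike, Connections between the F\"ollmer process and the
denoising diffusion probabilistic model, arXiv:2605.18040.
\bibitem{Ledoux} M.~Ledoux, Semigroup proofs of the isoperimetric inequality in
Euclidean and Gauss space, \emph{Bull. Sci. Math.} 118 (1994).
\bibitem{Lehec} J.~Lehec, Regularization in $L_1$ for the Ornstein--Uhlenbeck
semigroup, \emph{Ann. Fac. Sci. Toulouse Math.} 25 (2016).
\bibitem{LY} G.~Li and Y.~Yan, $O(d/T)$ convergence theory for diffusion
probabilistic models under minimal assumptions, arXiv:2409.18959.
\bibitem{Nazarov} F.~Nazarov, On the maximal perimeter of a convex set in $\R^n$
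with respect to a Gaussian measure, Lecture Notes in Math. 1807, Springer, 2003.
\bibitem{Neal} R.~M.~Neal, Slice sampling, \emph{Ann. Statist.} 31 (2003).
\bibitem{Nelson} E.~Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12
(1973).
\bibitem{Pisier} G.~Pisier, Probabilistic methods in the geometry of Banach
spaces, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.
\bibitem{Wainwright} M.~J.~Wainwright, Denoising growth complexity: data
geometry and certified schedules for diffusion sampling, arXiv:2607.26285.
\bibitem{Wang} F.-Y.~Wang, Logarithmic Sobolev inequalities on noncompact
Riemannian manifolds, \emph{Probab. Theory Related Fields} 109 (1997).
\bibitem{WZ} X.~Wang and X.~Zhang, Total variation error bounds for
Schr\"odinger--F\"ollmer samplers, arXiv:2611.12447.
\bibitem{XP} Z.~Xun and E.~Price, Query lower bounds for diffusion sampling,
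arXiv:2604.10857.
\end{thebibliography}

\end{document}
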